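# Differential Privacy for Multi-Valued Functions with Arbitrary Boundaries: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) mechanism can be viewed as a randomized coloring of a graph of datasets. With two colors, its values at the boundary between the true colors determine a unique optimal mechanism. With $q\ge3$ colors this was known for homogeneous boundaries, and known to fail in general.

We treat arbitrary boundaries and any number of colors. If the boundary values admit an $\epsilon$-DP mechanism that errs with probability at most $\kappa=e^\epsilon/(1+e^\epsilon)$, then they admit one, given in closed form, that minimizes the probability of every wrong answer at every dataset. Below a second threshold, $\frac{q-1}{q-2}\kappa$, the closed form is still attained up to a factor independent of the graph. Neither result increases $\epsilon$, and both thresholds are sharp. We also find the exact threshold when only the error at the boundary is known. For $(\epsilon,\delta)$-DP, the first result holds up to an additive $\delta/(e^\epsilon-1)$, and exact optimality is in general impossible.

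## I. Introduction

Differential privacy [1] requires the answers given on neighboring datasets to have similar distributions. A mechanism must therefore be noisy where one individual can change the true answer. The noise may decrease as the dataset moves away from such places, and the design problem is to make it decrease as fast as possible.

D'Oliveira, Médard and Sadeghi [2] posed this as a graph coloring problem. For binary functions, they proved that the values of a mechanism at the boundary determine at most one optimal mechanism. They computed it for *homogeneous* boundaries, where all boundary datasets of one color are treated alike. Torkamani et al. obtained the binary optimum for edge-dependent privacy parameters [3], and in closed form for arbitrary boundaries [4]. Zhou et al. [5] and Gu et al. [6] allowed three, and then any number of, ordered colors, but kept homogeneity. Gu et al. also gave a ternary non-homogeneous example with no optimum [6, Example 1].

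Extensions have also been studied without regard to optimality. Borgs, Chayes, Smith and Zadik [8] apply McShane's Lipschitz extension [7] to each output and renormalize, which turns $\epsilon$ into $2\epsilon$. Liu and Qiu [9] give correctness conditions for multi-stage extensions.

To see what homogeneity excludes, consider an election between blue, red and green. At some boundary datasets blue narrowly leads red, and at others it narrowly leads green. One would like the errors to go mostly to red in the first case and to green in the second. When does such a boundary still determine an optimal mechanism? When it does not, how close to optimal can a single mechanism be?

### A. Summary of Results

The *level* of a boundary condition is the smallest worst-case error probability of a private mechanism extending it (Definition 3). For $q\ge3$ colors, put

$$\kappa=\frac{e^\epsilon}{1+e^\epsilon},\qquad \kappa'=\frac{q-1}{q-2}\,\kappa .$$

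All items but the last concern $\delta=0$.

- Theorem 1 shows that every boundary condition of level at most $\kappa$ has a unique optimal extension. At a dataset $d$, it outputs a wrong color $j$ with probability
$$\max_b\, e^{-\epsilon\operatorname{dist}(d,b)}\,m_b(j),$$
where $m_b$ is the distribution prescribed at $b$. Since $\kappa>1/2$, it suffices that some extension is everywhere right at least as often as it is wrong.
- Theorem 2 gives a test that uses only the boundary. Pairwise consistent boundary values have an optimal extension if their error is at most
$$\eta^*=\kappa\,\min_{t=0,1,2,\dots}\frac{e^{t\epsilon}+(q-2)e^{-t\epsilon}}{q-1}.$$
- Theorem 3 shows that at every level below $\min\{1,\kappa'\}$ some extension is within a constant factor of the closed form, and hence of every competitor. If $q\le e^\epsilon+2$, and so for every ternary function, it suffices that the boundary probabilities of the truth are bounded away from zero (Corollary 1).
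- Theorem 4 shows that $\kappa$ and $\eta^*$ are sharp for every $q\ge3$ and $\epsilon>0$. Theorem 5 shows that at level $\kappa'<1$ the error need not decay at all with the distance to the boundary. Above $\kappa'$, if $q>2e^\epsilon+3$, no constant-factor guarantee is possible for any mechanism.
- For $\delta>0$, Theorem 1 holds up to an additive $\delta/(e^\epsilon-1)$. This term cannot be improved uniformly in $q$ (Remark 2).

The case $q=2$ of Theorem 1 is the optimal mechanism of [2, Theorems 2 and 5] and [4, Theorem 1]. The homogeneous theorem of [6] needs no bound on the error, and is complementary to our results.

## II. Setting

The datasets form a finite connected graph $(\mathcal D,\sim)$ with distance $\operatorname{dist}$. The output space $\mathcal V$ has $q\ge2$ elements, called colors, and $f:\mathcal D\to\mathcal V$ is the true function. A mechanism $M$ assigns to each dataset $d$ a distribution $M_d$ on $\mathcal V$. Throughout, $\epsilon>0$, $0\le\delta<1$, and

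$$\lambda=e^\epsilon,\qquad r=q-1,\qquad \rho=\frac{\delta}{\lambda-1},\qquad \kappa_\delta=\frac{\lambda+\delta}{1+\lambda},\qquad \kappa=\kappa_0 .$$

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-DP* if $M_u(A)\le\lambda M_v(A)+\delta$ for all $u\sim v$ and $A\subseteq\mathcal V$.

When $\delta=0$, it is enough to check single colors.

**Definition 2.** A mechanism $M$ *dominates* $M'$ if $M_d(j)\le M'_d(j)$ for all $d$ and all $j\neq f(d)$.

**Remark 1.** For $q=2$ this is the order used in [2]. In general, a dominating mechanism has no larger expected loss at any dataset, for every loss function minimized by the true answer. It also dominates in the sense of [6], for all preference orders that rank the true color first.

## III. Boundary Conditions for Randomized Graph Colorings

Following [4], let $H\subseteq\mathcal D$ be a nonempty set containing at least one end of every edge $u\sim v$ with $f(u)\ne f(v)$. The boundary, which consists of all ends of such edges, is the basic example. Datasets outside $H$ are *free*. A *cell* $C$ is a connected component of the free datasets. It has a single true color $f(C)$. We write $\bar C$ for $C$ together with its neighbors in $H$.

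**Definition 3.** A *boundary condition* is a family $m=(m_b)_{b\in H}$ of distributions. An *extension* of $m$ is an $(\epsilon,\delta)$-DP mechanism equal to $m$ on $H$. Put

$$\operatorname{err}(M)=\max_C\ \max_{d\in\bar C}\ \bigl(1-M_d(f(C))\bigr).$$

If $m$ has an extension, its *level* is the minimum of $\operatorname{err}(M)$ over all extensions. The *boundary error* of $m$ is the maximum above taken only over $d\in\bar C\cap H$.

**Definition 4.** An extension $M$ is *optimal* if it dominates every extension. It is *$K$-optimal* if $M_d(j)\le K M'_d(j)$ for all extensions $M'$, all $d$ and all $j\ne f(d)$. It is *weakly $K$-optimal* if $1-M_d(f(d))\le K\,(1-M'_d(f(d)))$ for all extensions $M'$ and all $d$.

An optimal extension is necessarily unique. We prove existence for the strong notions and non-existence for the weak one. The following example shows how costly homogeneity can be.

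**Example 1.** Let $\delta=0$. Take $q$ datasets, one of each color, and join every two by a path of length $2n+1$. Give each half of a path the color of its end. A homogeneous mechanism uses $q$ boundary distributions that are pairwise within a factor $\lambda$. One of them is therefore correct with probability at most $\lambda/(\lambda+q-1)$.

Now output each wrong color $j$ with probability $\kappa\lambda^{-\operatorname{dist}(d,f^{-1}(j))}$. As $n\to\infty$, this is correct everywhere with probability at least $\kappa-o(1)$. It is $\epsilon$-DP for large $n$, by inspection on the middle edges and by Lemma 1 of the Appendix on the others.

Our candidate mechanism applies the binary solution of [2], [4] to each wrong color separately. Define

$$V(x)=\max\Bigl\{0,\ \frac{x-\delta}{\lambda},\ 1-\delta-\lambda(1-x)\Bigr\}.$$

The last two entries are the terminal and initial recurrences of [2]. On $[0,1]$ the function $V$ is nondecreasing and $V(x)\le x$. On $[0,\kappa_\delta]$ the third entry can be dropped. With $V^t$ the $t$-fold iterate, put

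$$L_d(j)=\max_{b\in H}V^{\operatorname{dist}(d,b)}(m_b(j)),\qquad E_d(j)=\max_{b\in H}\Bigl[\lambda^{-\operatorname{dist}(d,b)}\bigl(m_b(j)+\rho\bigr)-\rho\Bigr]_+ .$$

Thus $E$ is what $L$ becomes when the third entry of $V$ is dropped. For $\delta=0$, $\log E$ is McShane's extension [7] of $\log m$.

The DP inequalities for $\{j\}$ and its complement say exactly that $M_v(j)\ge V(M_u(j))$ whenever $u\sim v$. Iterating along shortest paths, every extension $M$ satisfies

$$E_d(j)\le L_d(j)\le M_d(j),\quad\text{with equality throughout if } d\in H. \tag{1}$$

Moreover, since $\operatorname{dist}(v,b)\le\operatorname{dist}(u,b)+1$,

$$L_v(j)\ge V(L_u(j))\qquad\text{for } u\sim v. \tag{2}$$

**Definition 5.** The mechanism $M^*$ equals $m$ on $H$. At a free dataset $d$, it gives each $j\ne f(d)$ probability $L_d(j)$, and gives the remaining mass to $f(d)$.

By (1), if an extension exists, then $M^*$ is well defined and dominates every extension. The question is whether it is private.

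## IV. Optimal Mechanisms

We first show that, below $\kappa_\delta$, the privacy constraints involving the true color follow from the others.

**Theorem 1.** *Suppose that $m$ has an extension, and that either $q=2$ or the level of $m$ is at most $\kappa_\delta$.*

*(a) $M^*$ is $(\epsilon,(q-1)\delta)$-DP. In particular, if $\delta=0$ or $q=2$, it is the unique optimal extension.*

*(b) There is an extension $\widetilde M$ with $\widetilde M_d(j)\le M'_d(j)+\rho$ for all extensions $M'$, all $d$ and all $j\ne f(d)$.*

*(c) If the level is at most $\kappa_\delta$, then $M^*_d(j)=E_d(j)$ for all free $d$ and all $j\ne f(d)$.*

*Proof.* Edges inside $H$ satisfy the DP inequalities because an extension exists. Any other edge $u\sim v$ lies in $\bar C$ for a cell $C$. Write $c=f(C)$. By (1), $M^*$ agrees with $L$ on the colors $j\neq c$ at both $u$ and $v$. If $q=2$, then (2) in both directions gives all the DP inequalities, proving (a) and (b). From now on let $M$ be an extension with $\operatorname{err}(M)\le\kappa_\delta$.

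(a) By (2), $L_u(j)\le\lambda L_v(j)+\delta$. Hence $M^*_u(A)\le\lambda M^*_v(A)+r\delta$ whenever $c\notin A$, and likewise with $u$ and $v$ exchanged. By (1), both $M^*_u(c)$ and $M^*_v(c)$ are at least $(1-\delta)/(1+\lambda)$. Lemma 1, with $\delta'=r\delta$, gives the inequalities for sets containing $c$.

(b) For free $d$ and $j\ne f(d)$, put $\widetilde M_d(j)=\min\{M_d(j),L_d(j)+\rho\}$, and give the remaining mass to $f(d)$. On $H$ the same formula returns $m$. By (2),

$$L_u(j)+\rho\le\lambda\bigl(L_v(j)+\rho\bigr).$$

Let $c\notin A$, and let $A'$ consist of those $j\in A$ with $\widetilde M_v(j)=M_v(j)$. For $j\in A\setminus A'$, the display gives $\widetilde M_u(j)\le\lambda\widetilde M_v(j)$. Therefore

$$\widetilde M_u(A)-\lambda\widetilde M_v(A)\le M_u(A')-\lambda M_v(A')\le\delta .$$

Since $\operatorname{err}(\widetilde M)\le\operatorname{err}(M)$, Lemma 1 shows that $\widetilde M$ is an extension. The claimed bound follows from (1).

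(c) Let $d\in C$ and $j\ne c$, and let $b$ attain $L_d(j)$. Let $b'$ be the first dataset of $H$ on a shortest path from $d$ to $b$. Since $m_{b'}(j)\ge V^{\operatorname{dist}(b',b)}(m_b(j))$, the maximum is also attained at $b'$. As $b'\in\bar C$, we have $m_{b'}(j)\le\kappa_\delta$, so the third entry of $V$ is never needed. Hence $L_d(j)\le E_d(j)$. ∎

For instance, take $\epsilon=\log2$, $\delta=0$, and a blue path $b\sim d_1\sim d_2\sim b'$. In the order blue, red, green, prescribe $m_b=(0.4,0.5,0.1)$ and $m_{b'}=(0.4,0.1,0.5)$. The optimal extension is $(0.625,0.25,0.125)$ at $d_1$ and $(0.625,0.125,0.25)$ at $d_2$. At both datasets, red is governed by $b$ and green by $b'$.

The theorem can also be applied to an arbitrary $\epsilon$-DP mechanism. Let $H$ contain the boundary, the datasets where the mechanism errs with probability above $\kappa$, and the neighbors of those datasets. The mechanism then has a unique best replacement outside $H$.

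The next result does not assume that an extension exists. Let

$$h(t)=\frac{\lambda^t+(r-1)\lambda^{-t}}{r},\qquad \eta^*=\kappa\min_{t\in\mathbb Z_{\ge0}}h(t).$$

**Theorem 2.** *Let $\delta=0$ and $q\ge3$, and let $m$ have boundary error at most $\eta^*$. Then $m$ has an optimal extension if and only if*

$$m_b(j)\le\lambda^{\operatorname{dist}(b,b')}\,m_{b'}(j)\qquad\text{for all } b,b'\in H \text{ and } j\in\mathcal V. \tag{3}$$

*In that case the optimal extension is $M^*$.*

*Proof.* Necessity follows by applying Definition 1 along shortest paths. Conversely, assume (3). Then $E=m$ on $H$, and $E_d(j)$ changes by a factor of at most $\lambda$ along each edge.

Let $d$ lie in a cell $C$ of color $c$, and put $\ell=\sum_{i\ne c}E_d(i)$. Choose $j\neq c$ with $E_d(j)\ge\ell/r$. By (3) and the shortest-path argument in Theorem 1(c), $E_d(j)$ is attained at some $b\in\bar C\cap H$. With $t=\operatorname{dist}(d,b)$, we have $m_b(j)=\lambda^tE_d(j)$, and $m_b(i)=E_b(i)\ge\lambda^{-t}E_d(i)$ for all $i$. Hence

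$$\eta^*\ge1-m_b(c)\ge\lambda^tE_d(j)+\lambda^{-t}\bigl(\ell-E_d(j)\bigr)\ge\ell\,h(t),$$

and so $\ell\le\kappa$. Also $\eta^*\le\kappa h(0)=\kappa$. By Lemma 1, using $E$ for the wrong colors at free datasets defines an extension with error at most $\kappa$. Theorem 1 now applies. ∎

Thus, in this range, the doubling of $\epsilon$ in [8] is avoided. One has $\eta^*=\kappa$ exactly when $q\le e^\epsilon+2$. For fixed $\epsilon$ and large $q$, $\eta^*$ is of order $q^{-1/2}$.

Above $\kappa$, the constraints on the true color can be active. We now show that, up to $\kappa'=\kappa r/(r-1)$, they matter only within a bounded distance of $H$.

**Theorem 3.** *Let $\delta=0$ and $q\ge3$, and let $m$ have level at most $\eta<\min\{1,\kappa'\}$. Put*

$$\gamma=(1-\lambda^{-2})\Bigl(\kappa-\frac{r-1}{r}\,\eta\Bigr),\qquad K=\frac1{(1-\eta)^2}\Bigl(\frac r{1-\eta}\Bigr)^{4\epsilon/\gamma}.$$

*Then some extension $M$ satisfies $M_d(j)\le K E_d(j)$ for all $d$ and all $j\ne f(d)$. In particular, $M$ is $K$-optimal.*

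*Proof.* Among the extensions with $\operatorname{err}\le\eta$, let $M$ minimize $\sum_d(1-M_d(f(d)))$. Fix a cell $C$ of color $c$. Let $u\in C$ and $j\ne c$ with $M_u(j)>0$. By minimality, moving a small mass from $j$ to $c$ at $u$ must violate privacy. So $u$ has a neighbor $v$ with

$$\text{(A)}\quad M_v(j)=\lambda M_u(j)\qquad\text{or}\qquad\text{(B)}\quad M_v(c)=M_u(c)/\lambda .$$

Call $u$ *blocked* if it has a neighbor satisfying (B).

We follow such steps using the potential

$$\Phi(u)=\max_{j\ne c}\frac{M_u(j)}{M_u(c)},$$

which is at most $1/(1-\eta)$ on $\bar C$. A step of type (B) does not decrease $\Phi$, because no probability drops by a factor greater than $\lambda$. Now consider a step of type (A) in which $j$ is a most likely wrong color at $u$. The other wrong colors have total mass $s\le\frac{r-1}r\eta$ at $u$, and at least $s/\lambda$ at $v$. Using $(\lambda-\lambda^{-1})\kappa=\lambda-1$,

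$$M_v(c)\le1-\lambda M_u(j)-\frac s\lambda=\lambda M_u(c)-(\lambda-\lambda^{-1})(\kappa-s). \tag{4}$$

The right side is at most $\lambda(M_u(c)-\gamma)\le\lambda(1-\gamma)M_u(c)$. So $\Phi(v)\ge\Phi(u)/(1-\gamma)$.

We claim that every blocked $u$ is within distance

$$R=\frac2\gamma\log\frac r{1-\eta}+\frac1\epsilon\log\frac1{1-\eta}$$

of $H$. Take a step of type (B) from $u$ to $v$. Privacy gives

$$1-\lambda M_v(c)=1-M_u(c)\ge\frac{1-M_v(c)}{\lambda}.$$

Hence $M_v(c)\le1/(1+\lambda)$ and $\Phi(v)\ge1/r$. While the current dataset is free, take another step, always for a most likely wrong color. Suppose that $n_A$ and $n_B$ steps of the two types have been taken since $u$. Tracking $\Phi$ and the probability of $c$ gives

$$(1-\gamma)^{-n_A}\le\frac r{1-\eta},\qquad 1-\eta\le\lambda^{n_A-n_B}.$$

Thus $n_A+n_B\le R$. The walk can stop only in $H$, so the claim follows.

Finally, take $d\in C$ and any $j\ne c$ with $M_d(j)>0$. Follow steps of type (A) for this fixed $j$ until reaching a dataset $y$ that is blocked or lies in $H$. This takes a finite number $t\ge0$ of steps, since each multiplies the probability of $j$ by $\lambda$. Some $b\in H$ is within distance $R$ of $y$, so

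$$E_d(j)\ge\lambda^{-t-R}\,m_b(j)\ge\lambda^{-t-2R}M_y(j)=\lambda^{-2R}M_d(j).$$

Since $\lambda^{2R}=K$, this is the stated bound. By (1), $M$ is $K$-optimal. ∎

When $q\le e^\epsilon+2$ we have $\kappa'\ge1$, and the hypothesis on the level can be replaced by a very weak one on the boundary.

**Corollary 1.** *Let $\delta=0$, $3\le q\le e^\epsilon+2$ and $0<\theta\le1$. If $m$ has an extension and boundary error at most $1-\theta$, then it has a $K$-optimal extension, where $K$ depends only on $q$, $\epsilon$ and $\theta$.*

*Proof.* Let $M$ minimize the total error among all extensions. Privacy gives $M_u(c)>0$ on $\bar C$. Run the walk above from any $d\in C$ with $\Phi(d)>0$. In (4) we now have $s<\frac{r-1}r\le\kappa$, so steps of type (A) strictly increase $\Phi$. Steps of type (B) do not decrease $\Phi$, and they strictly decrease the probability of $c$. The walk therefore cannot cycle, and it ends in $\bar C\cap H$.

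It follows that $\Phi(d)\le(1-\theta)/\theta$, and so $M_d(c)\ge1/(1+r\Phi(d))\ge\theta/r$. Apply Theorem 3 with $\eta=1-\theta/r$. ∎

## V. Sharpness of the Thresholds

In this section $\mathcal V=\{0,1,\dots,r\}$ and every dataset has true color $0$. To make $H$ the actual boundary, attach to each $b\in H$ a leaf of another color, and prescribe $m_b$ there too. This affects neither the extensions, the level, nor the boundary error.

We write a distribution as its vector $x=(x_1,\dots,x_r)$ of wrong probabilities, with $|x|=\sum_{i\ge1}x_i$ and $x_0=1-|x|$. Inequalities between vectors refer to coordinates $1,\dots,r$. The unit vectors are $\mathbf e_i$, and $\mathbf 1$ is their sum. The value of an extension at $d$ is $x(d)$. Two distributions are *compatible* if all $q$ of their coordinates agree within a factor $\lambda$.

The counterexample of [6] has $q=3$, $\lambda=2$ and boundary error $0.8$, whereas $\kappa=2/3$. The next theorem reaches the threshold for all parameters, and rules out even weak optimality.

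**Theorem 4.** *Let $\delta=0$, $q\ge3$ and $\xi>0$. There is a boundary condition with level at most $\kappa+\xi$ and boundary error at most $\eta^*+\xi$ that has no weakly $1$-optimal extension.*

*Proof.* For $\eta\in(\kappa,\kappa+\xi]$ and $i=1,2$, put

$$\alpha=\frac\eta r\mathbf 1,\qquad g=(\lambda-\lambda^{-1})(\eta-\kappa),\qquad y^i=\frac\alpha\lambda+g\,\mathbf e_i .$$

We take $\eta$ close enough to $\kappa$ that $y^i\le\alpha$ and $|y^i|\le\kappa$. The inequality $x_0\le\lambda\alpha_0$ is equivalent to

$$|x|\ge\eta/\lambda+g. \tag{5}$$

Consider the tree with edges $o\sim u$, $u\sim w_i$ and $w_i\sim o_i$ for $i=1,2$. We force the values $\alpha$ at $o$ and $y^i$ at $o_i$, as follows. Let $t$ be the smallest minimizer of $h$ on $\mathbb Z_{\ge0}$. If $t=0$, put these three datasets in $H$.

If $t\ge1$, force a value $z\le\alpha$ by attaching $r$ paths of length $t$. At step $s$ of the $j$th path, place the vector obtained from $z$ by multiplying coordinate $j$ by $\lambda^s$ and the others by $\lambda^{-s}$. Only the far ends go in $H$. The $j$th end forces $x_j\ge z_j$ and $x_i\le z_i$ for $i\ne0,j$. As $r\geq2$, the ends together force $x=z$.

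The error at step $s$ is at most $\eta h(s)$, and convexity gives $h(s)<1$ for $1\le s\le t$. So for $\eta$ close to $\kappa$, all these errors are at most $\kappa$. By Lemma 1, the only inequality left to check on the paths is (5), at the neighbors of $o$. It reads $\eta h(1)\ge\eta/\lambda+g$, and holds for small $g$ because $h(1)>1/\lambda$. In both cases the boundary error is at most $\eta h(t)\le\eta^*+\xi$.

For each $i$, set $x(u)=x(w_{3-i})=y^i$ and $x(w_i)=y^i/\lambda$. By (5) and Lemma 1, this gives an extension with error $\eta$. A weakly $1$-optimal extension must therefore have $|x(w_i)|\le|y^i|/\lambda$ for both $i$. But privacy requires

$$x(w_i)\ge\max\{x(u),y^i\}/\lambda$$

coordinatewise. Hence $x(u)\le\min\{y^1,y^2\}=\alpha/\lambda$, which contradicts (5). ∎

At the second threshold, the constraints on the true color can sustain themselves over any distance. This resembles the frozen graph homomorphisms of Brightwell and Winkler [10].

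**Theorem 5.** *Let $\delta=0$ and $q>e^\epsilon+2$, so that $\kappa'<1$.*

*(a) For every $n\ge1$, there are a boundary condition of level $\kappa'$ and a dataset at distance $2n$ from $H$ at which every extension errs with probability at least $\kappa'$.*

*(b) Suppose that $q>2e^\epsilon+3$. For every $\eta>\kappa'$ and every $K$, there is a boundary condition of level at most $\eta$ with no weakly $K$-optimal extension.*

*Proof.* Put $a=\kappa/(r-1)$, $\alpha=a\mathbf 1$ and $p=\alpha_0=1-\kappa'$. Then $p+a=1-\kappa$.

For $j\ge1$ and $s\ge0$, let $\beta^{j,s}$ give mass $a\lambda^{-s}$ to each color other than $0$ and $j$. It divides the remaining mass $1-\kappa\lambda^{-s}$ between $0$ and $j$ in the ratio $p:a$. Thus $\beta^{j,0}=\alpha$, and $\beta^j:=\beta^{j,1}$ has

$$\beta^j_0=\lambda p,\qquad\beta^j_j=\lambda a,\qquad\beta^j_i=a/\lambda\quad(i\ne0,j).$$

From $s$ to $s+1$, the remaining mass grows by the factor $\lambda$ if $s=0$, and by a strictly smaller factor if $s\ge1$. So consecutive terms are compatible.

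*Chains.* A chain of length $n$ has datasets $v_0,\dots,v_n$. For $1\le k\le n$ and $1\le j\le r$, it also has a dataset $u_{k,j}$ adjacent to $v_{k-1}$ and $v_k$. From each $u_{k,j}$ hangs a path of length $2n$ whose far end lies in $H$.

The *reference values* are $\alpha$ at $v_k$, $\beta^j$ at $u_{k,j}$, and $\beta^{j,2},\dots,\beta^{j,2n+1}$ along the path, the last being prescribed. They are compatible along all edges and have error at most $\kappa'$.

In any extension, the hanging path forces $x_i(u_{k,j})\le a/\lambda$ for $i\ne0,j$. Put $\Delta_k=x_0(v_k)-p$. Since $x_0(u_{k,j})\le\lambda(p+\Delta_{k-1})$, we get $x_j(u_{k,j})\ge\lambda(a-\Delta_{k-1})$, and hence $x_j(v_k)\ge a-\Delta_{k-1}$. Summing over $j$,

$$\Delta_k\le r\,\Delta_{k-1}. \tag{6}$$

For (a), take one chain and prescribe $\alpha$ at $v_0$. Then $\Delta_n\le0$, so $|x(v_n)|\ge\kappa'$.

For (b), we attach many chains to a tree that can give slack to any one of them, but not to all. Here $r>2\lambda+2$.

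*The tree.* For $i=1,2$, define $\omega^i$ by

$$\omega^i_0=p,\qquad\omega^i_i=a\lambda^{-2},\qquad\omega^i_3=(2-\lambda^{-2})a+(r-2)\zeta,\qquad\omega^i_k=a-\zeta\ \text{ for all other }k.$$

Since $2-\lambda^{-2}<\min\{2,\lambda^2\}$, we can fix $\zeta>0$ with $a-\zeta>a\lambda^{-2}$ and $\omega^i_3<\min\{2,\lambda^2\}\,a$. Then $\beta^3$ and $\omega^i$ are compatible. All the inequalities between them are strict, except

$$\beta^3_0\le\lambda\omega^i_0\qquad\text{and}\qquad\beta^3_i\le\lambda\omega^i_i. \tag{7}$$

Take a complete binary tree of height $D$, and let $\sigma>0$ be sufficiently small in terms of $D$. A node of height $t$ has reference value

$$z^t=\beta^3+\lambda t\sigma(\mathbf e_1+\mathbf e_2-\mathbf e_3).$$

Subdivide the edge to its $i$th child by a *connector* with reference value

$$w^{t,i}=\omega^i+t\sigma\mathbf e_i-\sigma\mathbf e_3 .$$

These values satisfy

$$z^t_i=\lambda w^{t,i}_i,\quad z^t_0=\lambda(w^{t,i}_0-\sigma),\quad z^{t-1}_i=\lambda(w^{t,i}_i-\sigma),\quad z^{t-1}_0=\lambda w^{t,i}_0 . \tag{8}$$

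Complete the construction as follows.

- At each node, bound every wrong coordinate from above by its reference value. This uses prescribed neighbors from Lemma 2(a), which applies because $\lambda a<\kappa$.
- At each connector to an $i$th child, bound every wrong coordinate other than $i$ from below by its reference value. Lemma 2(b) applies because $2a<ra/(1+\lambda)$.
- Give the root a prescribed neighbor with value $w^{D+1,1}-\sigma\mathbf e_1$.
- Join each leaf to the free dataset $v_0$ of its own chain of length $n$. Give that $v_0$ prescribed neighbors $\beta^j$ for all $j\ne0,3$.

*Some chain receives little slack.* In a given extension, call $x_0$ minus its reference value the *slack* of a dataset. The root has slack at most $\lambda\sigma$.

Suppose an internal node has slack at most $\lambda\Delta$. The shortfalls of its wrong coordinates from their reference values are nonnegative and sum to its slack. So one of the coordinates $i\in\{1,2\}$ falls short by at most $\lambda\Delta/2$. By (8) and the lower bounds, the $i$th connector has slack at most $\Delta/2$. By (8) again, the $i$th child has slack at most $\lambda\Delta/2$.

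Hence some leaf has slack at most $\lambda\sigma2^{-D}$. In its chain, $x_3(v_0)\ge a-\sigma2^{-D}$, and $x_j(v_0)\ge a$ for the other wrong colors. By (6),

$$\Delta_n\le r^n\sigma2^{-D}. \tag{9}$$

*Any chosen chain can receive all of it.* Fix a leaf and start from the reference values. Follow the path from the root to that leaf. Whenever the path moves to an $i$th child, subtract $\lambda\sigma\mathbf e_i$ at the parent and $\sigma\mathbf e_i$ at the connector. At the leaf, subtract $\lambda\sigma\mathbf e_3$. By (8), the inequalities corresponding to (7) hold on all edges between nodes and connectors, and on the edge above the root. The other inequalities on these edges hold because $\sigma$ is small. The bounds imposed through Lemma 2 are respected.

Let $\bar\sigma\le\kappa'/2$ be as in Lemma 3. Take $\sigma=\bar\sigma r^{-N}$ and $n=N+T$, with integers $N,T\ge1$. Put $s_k=\min\{r^{k-1}\sigma,\ \bar\sigma/r\}$. On the chosen chain, set

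$$x(v_0)=\alpha-\sigma\mathbf e_3,\qquad x(u_{k,j})=\beta^j-\lambda s_k\mathbf e_j,\qquad x(v_k)=\alpha-s_k\mathbf 1\quad(k\ge1).$$

By Lemma 3, the result is an extension. Its error is at most $\kappa'+D\sigma$.

Now regard the part of this chain from $v_N$ onward as a separate instance, with the current value at $v_N$ prescribed. Its level is at most $1-\min\{p+\bar\sigma,\lambda p\}$, a number below $\kappa'$ that depends only on $q$ and $\epsilon$. The dataset $v_n$ is at distance $2T$ from the prescribed datasets. By Theorem 3, we can change the free values on this part so that

$$|x(v_n)|\le rK_0\lambda^{-2T},$$

where $K_0$ depends only on $q$ and $\epsilon$.

*Choice of parameters.* Choose $T$ with $KrK_0\lambda^{-2T}<\kappa'/2$, and then $D$ with $2^D\ge r^T$. Finally, choose $N$ so large that $\sigma$ is as small as required above and $\kappa'+D\sigma\le\eta$. By (9), every extension has a chain with $|x(v_n)|\ge\kappa'-\bar\sigma\ge\kappa'/2$. The extension built for that chain errs at $v_n$ with probability less than $\kappa'/(2K)$. ∎

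Part (a) shows that Theorem 3 fails at $\eta=\kappa'$, since $E_{v_n}(j)\le\lambda^{-2n}$. We do not know whether part (b) holds for $e^\epsilon+2<q\le2e^\epsilon+3$.

**Remark 2.** For $\delta>0$ and $q\ge3$, exact optimality fails already at errors of order $\delta$. Let $2(\lambda+1)\delta\le\kappa$ and $\mu=1+1/\lambda$, and use only the wrong colors $1$ and $2$. On the six-dataset tree of Theorem 4, prescribe

$$x(o)=(\lambda+1,\lambda+1)\delta,\qquad x(o_1)=(1+\mu,0)\delta,\qquad x(o_2)=(0,1+\mu)\delta .$$

Every extension has $x_1(u)+x_2(u)\ge(1+\mu)\delta>2\delta$ and $x_i(w_i)\ge\mu\delta/\lambda$. By Lemma 1, the values $(\mu,1)\delta$, $(\mu/\lambda,0)\delta$ and $(1,\mu)\delta$ at $u$, $w_1$ and $w_2$ form an extension, and so does their mirror image. A weakly $1$-optimal extension would thus have $x_2(w_1)=x_1(w_2)=0$. This forces $x_1(u),x_2(u)\le\delta$, a contradiction.

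The term $\rho$ in Theorem 1(b) is also best possible uniformly in $q$. Prescribe $\frac1{2r}\mathbf 1$ at one end of a path of length $t$, and let $\delta$ be small. At the other end, every extension has $|x|\ge\lambda^{-t}/2-(1-\lambda^{-t})\rho$. For any fixed $j$, spending the allowance $\delta$ on color $j$ at every step achieves $x_j=\lambda^{-t}/(2r)-(1-\lambda^{-t})\rho$. So every extension is beaten on some color by at least $(1-1/r)(1-\lambda^{-t})\rho$.

## Appendix

This appendix contains the three auxiliary lemmas. The first rests on the comparison of the initial and terminal recurrences in [2].

**Lemma 1.** *Let $\delta'\ge0$, and let $P,Q$ be distributions with $P(c)\ge(1-\delta')/(1+\lambda)$. If $P(A)\le\lambda Q(A)+\delta'$ for all $A\not\ni c$, then $Q(S)\le\lambda P(S)+\delta'$ for all $S\ni c$.*

*Proof.* Let $A$ be the complement of $S$, and put $x=P(A)$. Then $x\le(\lambda+\delta')/(1+\lambda)$, which is equivalent to

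$$\frac{x-\delta'}{\lambda}\ge1-\delta'-\lambda(1-x).$$

Hence $Q(S)\le1-(x-\delta')/\lambda\le\lambda(1-x)+\delta'$. ∎

The second lemma shows that one prescribed neighbor can impose a single bound while, locally, imposing nothing else.

**Lemma 2.** *Let $w$ be a distribution with all $q$ coordinates positive, and let $i\ge1$.*

*(a) Suppose $w_i<\kappa$. There is a neighborhood $\mathcal N$ of $w$ such that, for each $z\in\mathcal N$, some distribution $P$ with $|P|\le|z|$ has the following two properties. Every $x$ compatible with $P$ has $x_i\le z_i$. Every $x\in\mathcal N$ with $x_i\le z_i$ is compatible with $P$.*

*(b) If $w_i<|w|/(1+\lambda)$, the same holds with $x_i\ge z_i$ in place of $x_i\le z_i$.*

*Proof.* For (a), put $P_i=z_i/\lambda$, and multiply all other coordinates of $z$, including $z_0$, by $(1-z_i/\lambda)/(1-z_i)$. This factor lies in $(1,\lambda)$.

For (b), put $P_i=\lambda z_i$ and $P_0=z_0$, and multiply the remaining coordinates by $(|z|-\lambda z_i)/(|z|-z_i)$. This factor lies in $(1/\lambda,1)$.

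In both cases, the stated bound on $x_i$ is one of the compatibility inequalities. All the others are strict at $x=z=w$, so they hold nearby. ∎

The last lemma is used to carry slack along a chain.

**Lemma 3.** *In the notation of Theorem 5, the following holds for all sufficiently small $\bar\sigma>0$, depending only on $q$ and $\epsilon$. If $y\in\mathbb R^r_{\ge0}$ and $y_j\le s\le|y|\le\bar\sigma$, then $\beta^j-\lambda s\,\mathbf e_j$ is compatible with both $\alpha-y$ and $\beta^{j,2}$.*

*Proof.* By continuity, only the inequalities that are equalities at $y=0$, $s=0$ need checking. Against $\alpha-y$, they are

$$\lambda(p+s)\le\lambda(p+|y|),\qquad\lambda(a-s)\le\lambda(a-y_j),\qquad a-y_i\le\lambda\cdot\frac a\lambda\quad(i\ne0,j),$$

and all hold by hypothesis. Against $\beta^{j,2}$, they involve only the coordinates $i\ne0,j$, which are unchanged. ∎
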